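# Active Set Continuation for MCP and SCAD Recovers Sparse Signals beyond the ℓ¹ Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a primal dual active set algorithm with continuation for least squares with the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD) penalty. The design is Gaussian, and both the sample size and the sparsity are proportional to the dimension $p$. First, we prove that the algorithm follows a branch of solutions of two scalar equations for as long as two explicit stability inequalities hold. It returns an exact local minimizer after $O(\log\log p)$ linear solves, and we identify the limiting distribution of the output. Then we show that, for noise free data, it recovers the signal exactly from fewer measurements than $\ell^1$ minimization needs. For weakly concave penalties this holds at every sparsity level, by a margin that does not depend on the distribution of the nonzero entries. For sparse signals the saving is an explicit constant factor, and for signals of wide dynamic range the number of measurements can approach the number of nonzero entries.

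## 1 Introduction

We consider the recovery of a sparse vector $x^\dagger\in\mathbb R^p$ from the data
$$y=\Psi x^\dagger+\eta ,$$
where $\Psi\in\mathbb R^{n\times p}$ is the design and $\eta$ is noise. The performance of the convex approach is known exactly. Let $\Psi$ be Gaussian, $\eta=0$, $n/p\to\delta$ and $\|x^\dagger\|_0/p\to\varepsilon$. With probability tending to one, $\ell^1$ minimization succeeds if $\delta>\delta_1(\varepsilon)$ and fails if $\delta<\delta_1(\varepsilon)$, whatever the nonzero entries are [1, 5]. Here
$$\delta_1(\varepsilon)=\min_{\alpha\ge0}\big\{\varepsilon(1+\alpha^2)+(1-\varepsilon)\,\mathbb E(|g|-\alpha)_+^2\big\},\qquad g\sim N(0,1),\tag{1}$$
is the Donoho–Tanner threshold. It satisfies $\delta_1(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$.

A main reason for turning to the nonconvex problem
$$\min_x\ J(x)=\tfrac12\|\Psi x-y\|^2+\sum_i\rho_{\lambda,\tau}(x_i)\tag{2}$$
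is the expectation that it needs less data. Huang, Jiao, Jin, Liu, Lu and Yang [9] solve (2) by a primal dual active set (PDAS) method with continuation in $\lambda$. In their experiments it recovers much denser signals than the lasso, with very few steps for each $\lambda$. Their convergence theorem, however, needs a restricted isometry constant of order $\|x^\dagger\|_0^{-1/2}$. For Gaussian designs this confines the sparsity to $O(\sqrt n)$, far inside the range of $\ell^1$ minimization. They ask for guarantees comparable to those for the lasso. We prove that a method of this type goes beyond the sharp limit (1).

### 1.1 Literature overview on guarantees for nonconvex sparse recovery

First, path following and local solutions for MCP and SCAD have been analyzed under sparse eigenvalue or restricted strong convexity conditions [11, 18, 19]. These results give the right order of the sample size, but do not place it below (1). For the semismooth Newton method, local superlinear convergence is proved in [13].

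Second, several procedures are known to improve on (1). Two-step reweighted $\ell^1$ minimization does so for certain amplitude laws with mass near zero [10]. Stojnic [14] pointed out that such gains typically vanish for binary amplitudes, and asked for an improvement that is uniform over signals. Approximate message passing (AMP) improves on (1) with minimax-tuned firm thresholding [4], according to a numerical evaluation of the minimax risk, and with tuned $\ell^q$ thresholding [20]. These analyses concern the mean squared error of AMP, with $p\to\infty$ taken before the number of iterations. They give neither exact recovery nor a description of continuation for (2).

Third, the replica method predicts the behavior of (2) in the proportional regime, including gains over $\ell^1$; see Sakata and Obuchi [12]. Vilucchio et al. [17] prove replica formulas for global minimizers of a class of nonconvex problems, with a coercive penalty or a norm constraint. This does not identify the local minimizer that a continuation method computes.

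### 1.2 Contributions

First, we determine the output of PDAS with continuation in the proportional regime, and bound the number of steps (Theorem 3.1). No convexity of $J$ on sparse vectors is assumed.

Second, we prove exact recovery below the threshold (1) in three regimes (Theorem 3.2). The first regime covers all subgaussian amplitude laws at once, binary ones included. To our knowledge, this is the first proof that a path following method for (2) passes the $\ell^1$ phase transition.

The main tool is a Kac–Rice inequality that bounds the expected number of stationary points of $J$ by a model with independent coordinates, losing only a polynomial factor (Proposition A.3). Kac–Rice formulas were used for related landscapes in [2, 7]. Local convexity by Gaussian comparison appears in [3]. Convergence rates for semismooth Newton methods in terms of the size of the nearly degenerate set go back to [16].

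### 1.3 Organization of the paper

Section 2 introduces the penalties and the scalar equations. Section 3 gives the algorithm and the two theorems, and Section 4 concludes. The longer proofs are in the appendix.

## 2 Problem formulation

### 2.1 Nonconvex penalties and the optimality condition

Both penalties are even, vanish at $0$, and satisfy
$$\rho_{\lambda,\tau}'(t)=\big(\lambda-\kappa(t-\nu\lambda)_+\big)_+,\qquad t>0 .$$
For MCP [19], $\nu=0$ and $\kappa=1/\tau$. For SCAD [6], $\nu=1$ and $\kappa=1/(\tau-1)$. In both cases $0<\kappa<1$, and $\rho'$ vanishes beyond $\tau\lambda$.

Let $\mathcal G_\lambda\subset\mathbb R^2$ be the graph of $\rho'$, completed by the vertical segment $\{0\}\times[-\lambda,\lambda]$. A vector $x$ is stationary for $J$ if
$$d=\Psi^t(y-\Psi x),\qquad (x_i,d_i)\in\mathcal G_\lambda\quad\text{for all } i. \tag{3}$$
The polygonal line $\mathcal G_\lambda$ has $L$ corners, with $L=4$ for MCP and $L=6$ for SCAD. We number its closed segments $0,\dots,L$ from left to right.

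For every $a>\kappa$, the variable $z=x+d/a$ is an increasing bi-Lipschitz parameter on $\mathcal G_\lambda$. We write $x=S_a(z)$, so that $S_a$ is the thresholding operator of $\rho_{\lambda,\tau}/a$. Its kinks are $\pm\lambda/a$, $\pm(\nu+1/a)\lambda$ and $\pm\tau\lambda$. Its slopes are $0$, $1$ and $a/(a-\kappa)$. It satisfies $|S_a(z)|\le|z|$ and $|z-S_a(z)|\le\min(|z|,\lambda/a)$.

### 2.2 The random model and the stable branch

**Assumption 2.1.** The entries of $\Psi$ are i.i.d. $N(0,1/n)$, and $n=\lfloor\delta p\rfloor$. The entries of $x^\dagger$ are i.i.d. copies of a subgaussian variable $X$, with $\varepsilon=\mathbb P(X\ne0)>0$. The noise is $N(0,\sigma^2I)$, with $\sigma\ge0$. These three objects are independent.

Assumption 2.1 is in force throughout. "With high probability" refers to $p\to\infty$, with $\delta,\sigma,\tau$ and the law of $X$ fixed.

For $a>\kappa$, $v>0$ and $g\sim N(0,1)$ independent of $X$, put
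$$Z=X+\sqrt v\,g,\qquad h=X-S_a(Z),\qquad e=Z-S_a(Z),\qquad S'=S_a'(Z).$$
Note that $e-h=\sqrt v\,g$. Consider the equations
$$\delta(v-\sigma^2)=\mathbb Eh^2,\qquad \delta(1-a)=\mathbb ES' .\tag{4}$$
Write $[f_1,f_2]=\mathbb E(S'f_1f_2)/(\delta v)$. We call a solution of (4) *stable* if
$$R:=\mathbb E(S')^2/\delta<1,\qquad \Delta:=(1-[h,h])(a+[e,e])+[h,e]^2>0.\tag{5}$$
Equations (4) are the familiar replica symmetric, or state evolution, equations. The inequality $R<1$ is the de Almeida–Thouless condition, cf. [12, 17].

**Lemma 2.1.** *Let $F=\big(v-\sigma^2-\mathbb Eh^2/\delta,\ a-1+\mathbb ES'/\delta\big)$. At a solution of (4), $\det\partial F/\partial(v,a)=\Delta/a$.*

*Proof.* We have $\partial_aS_a(Z)=S'e/a$ and $\mathbb ES'=\mathbb E(gS_a(Z))/\sqrt v$. Hence $F$ is $C^1$, and at a solution
$$\frac{\partial F}{\partial(v,a)}=\begin{pmatrix}1+[h,e-h]&2v[h,e]/a\\ ([e-h,e-h]-1+a)/(2v)&1+[e-h,e]/a\end{pmatrix}.$$
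Expanding the determinant gives the claim. ∎

Let $v_\infty=\sigma^2+\mathbb EX^2/\delta$. As $\lambda\to\infty$, $F$ converges in $C^1$ to $(v-v_\infty,a-1)$ near $(v_\infty,1)$. So for large $\lambda$ there is a unique nearby solution, and it is stable. By Lemma 2.1 it extends to a maximal continuous curve of stable solutions $(a(\lambda),v(\lambda))$, $\lambda\in(\lambda_c,\infty)$, where $\lambda_c\ge0$. We call this curve the *stable branch*.

## 3 Primal dual active set algorithm

### 3.1 The algorithm with continuation

A *pattern* $\pi\in\{0,\dots,L\}^p$ assigns a segment to each coordinate. Its active set $A$ consists of the indices whose segment is not vertical. For $i\in A$, let $-\kappa_i\in\{0,-\kappa\}$ be the slope of that segment. Put
$$K=\operatorname{diag}(\kappa_i)_{i\in A},\qquad H=\Psi_A^t\Psi_A-K .$$

**Algorithm 1.** The input is a target $\lambda>0$ and a factor $\gamma\in(0,1)$. Start with $A=\emptyset$ and $\lambda_0=\|\Psi^ty\|_\infty$. For $s=1,2,\dots$, set $\lambda_s=\max(\gamma^s\lambda_0,\lambda)$ and perform one step:

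1. Solve $d=\Psi^t(y-\Psi x)$, with each $(x_i,d_i)$ on the line containing segment $\pi_i$ of $\mathcal G_{\lambda_s}$. This is one linear system with matrix $H$.
2. If $(x_i,d_i)$ lies beyond an end of its segment, move $\pi_i$ to the adjacent segment at that end.
3. If $\lambda_s=\lambda$ and the pattern did not change, return $\hat x=x$.

This differs from the algorithm of [9] in two ways. The concave term is treated implicitly, so step 1 is the full semismooth Newton step, as in [13]. Also, a coordinate moves by at most one segment per step, so it cannot jump directly from one sign to the other.

### 3.2 Convergence along the stable branch

**Theorem 3.1.** *Fix $\lambda>\lambda_c$. There are $\gamma_0<1$ and $C$ such that the following holds with high probability, for all $\gamma\in[\gamma_0,1)$. Every linear system in Algorithm 1 is nonsingular, and the algorithm stops after at most*
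$$\log_{1/\gamma}(\lambda_0/\lambda)+C\log\log p\tag{6}$$
*steps. The output satisfies (3), and is both a coordinate-wise minimizer and a strict local minimizer of $J$.*

*Moreover, with $(a,v)=(a(\lambda),v(\lambda))$ and any bounded Lipschitz function $\varphi$, in probability,*
$$\frac{\|\hat x-x^\dagger\|^2}{n}\to v-\sigma^2,\qquad \frac{\|\hat x\|_0}p\to\mathbb P(|Z|>\lambda/a),\qquad \frac1p\sum_i\varphi(\hat x_i,x_i^\dagger)\to\mathbb E\varphi(S_a(Z),X).$$

With high probability $\lambda_0=O(\sqrt{\log p})$, so for fixed $\gamma$ the bound (6) is $O(\log\log p)$. The proof is in Appendix A.4.

### 3.3 Exact recovery beyond the ℓ¹ phase transition

Let $X_*$ have the law of $X$ given $X\neq0$. Let $|x^\dagger|_{\min}$ be the smallest nonzero magnitude in $x^\dagger$. Recalling that $S_1$ depends on $\lambda$, define
$$\Gamma=\sup_{\lambda>0}\lambda^{-2}\,\mathbb E\big(X_*-S_1(X_*)\big)^2 .$$

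**Theorem 3.2.** *Let $\sigma=0$, $0<\varepsilon<1$ and $\delta\le1$. Assume one of the following.*

* **(i)** *$\tau\ge\tau_0(\varepsilon)$ and $\delta\ge\delta_1(\varepsilon)-1/\tau$. Here $\tau_0(\varepsilon)$ does not depend on the law of $X_*$.*
* **(ii)** *$X_*$ has no atoms, $\delta\ge(1+\vartheta)\,\Gamma\,\delta_1(\varepsilon)$ for some $\vartheta>0$, and $\varepsilon\le\varepsilon_0$. Here $\varepsilon_0>0$ depends on $\vartheta$, $\tau$ and the law of $X_*$.*
* **(iii)** *$\delta>\varepsilon/(1-\kappa)$, and $\log|X_*|$ has a density bounded by $b_0$. Here $b_0>0$ depends on $\varepsilon$, $\delta$ and $\tau$.*

*Then there are $\gamma_0<1$ and $C$ such that, with high probability, for all $\gamma\in[\gamma_0,1)$ and all $0<\lambda\le|x^\dagger|_{\min}/(2\tau)$, Algorithm 1 returns exactly $x^\dagger$ within the number of steps (6).*

The proof is in Appendices A.5 and A.6.

**Remark 3.1.** Both theorems allow $\gamma$ to tend to $1$ arbitrarily slowly with $p$. With such a choice, the continuation schedule needs no knowledge of the signal law.

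**Remark 3.2.** In case (ii), $\Gamma<1$. Indeed, the expression under the supremum is continuous in $\lambda$, is less than $1$, and vanishes at $0$ and $\infty$.

If $\log|X_*|$ has density at most $b$, then $\Gamma\le b\int_0^\infty(t-S_1(t))^2\,dt/t$, with $S_1$ taken at $\lambda=1$. For MCP with the value $\tau=2.7$ used in [9], the integral is below $0.92$. Gaussian amplitudes have $b<0.485$, so $\Gamma<0.45$. Thus, for small $\varepsilon$, less than half of the measurements needed by $\ell^1$ minimization suffice.

**Remark 3.3.** In case (iii), the ratio $n/\|x^\dagger\|_0$ only has to exceed $1/(1-\kappa)$, however large $p/n$ is. This bound tends to $1$ as $\tau\to\infty$. When the amplitudes have a density, no method recovers $x^\dagger$ with $n<\|x^\dagger\|_0$.

## 4 Conclusions

For Gaussian designs, PDAS with continuation computes the MCP and SCAD local minimizers described by (4), and it needs fewer measurements than $\ell^1$ minimization.

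Several questions remain. The conditions of Theorem 3.2 are sufficient, and we do not know what the algorithm does when (5) fails. The thresholding operators of the $\ell^0$, bridge and capped-$\ell^1$ penalties are discontinuous, and our argument does not cover them. Nor does it cover correlated designs.

## A Appendix

The constants $c,C>0$ do not depend on $p$ and may change from line to line.

### A.1 Newton steps near an anchor

This subsection is deterministic. An *anchor* at level $\bar\lambda$ consists of a point $(\bar x,\bar d)\in\mathcal G_{\bar\lambda}^p$, a pattern $\bar\pi$ whose segments contain it, and a number $a>\kappa$. Write $|w|_*=\|w\|/(\bar\lambda\sqrt p)$. We use three quantities.

* The *residual* of the anchor is $|\Psi^t(y-\Psi\bar x)-\bar d|_*$.
* The *margin* of an index $i$ is the distance from $(\bar x_i,\bar d_i)$ to the nearest corner, divided by $\bar\lambda$.
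* $D(\pi)$ is the $|\cdot|_*$-distance from $(\bar x,\bar d)$ to the product of the segments $\pi_i$ of $\mathcal G_{\bar\lambda}$.

Let $\bar z=\bar x+\bar d/a$, and let $\Lambda$ be the diagonal matrix of the slopes of $S_a$ on $\bar\pi$. Thus $\Lambda_{ii}=a/(a-\kappa_i)$ on the active set, and $\Lambda_{ii}=0$ elsewhere. Put
$$B=I-\Psi^t\Psi/a,\qquad M=(I-B\Lambda)^{-1}B=B(I-\Lambda B)^{-1}.$$
Let $\lambda t_1<\dots<\lambda t_L$ be the kinks of $S_a$ at level $\lambda$, and let $c_j>0$ be the absolute jump of the slope at kink $j$. On the set of pairs $(i,j)$, define
$$(Uw)_{ij}=\sqrt{c_j}\,w_i,\qquad N=UMU^t,\qquad \mu_{ij}=\sqrt{c_j}\,(\bar z_i-\bar\lambda t_j).$$
Finally, with the maximum taken over sets $E$ of pairs, let
$$\omega(r)=\max\{\|N_{EE}\|:\ |\mu_E|_*\le r\}.$$
The anchor is *$C_0$-admissible* if $M$ exists and
$$\|\Psi\|,\|M\|\le C_0,\qquad \kappa+1/C_0\le a\le2,\qquad \omega(1/C_0)\le1/10 .$$

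**Lemma A.1.** *There are $c\le 1$ and $C$, depending only on $C_0$ and the penalty, with the following property. Take a $C_0$-admissible anchor with residual at most $\beta\le c$, and consider levels $\lambda$ with $|\lambda/\bar\lambda-1|\le\beta$.*

*(a) If $|u|_*\le\beta$, there is $(x,d)\in\mathcal G_\lambda^p$ with $\Psi^t(y-\Psi x)=d+u$ and $|(x,d)-(\bar x,\bar d)|_*\le C\beta$.*

*(b) Run steps 1–2 of Algorithm 1 at any sequence of such levels, from a pattern $\pi^0$ with $D(\pi^0)\le c$. Then all systems are nonsingular, and $D(\pi^k)\le C(2^{-k/L}D(\pi^0)+\beta)$.*

*(c) Suppose also that $\beta\le p^{-6}$, that all margins are at least $p^{-5}$, and that $\omega(r)\le C_1(r^{1/6}+p^{-1/8})$ for $r\le1$. Then, for large $p$, after $O(\log\log p)$ steps the pattern stays equal to $\bar\pi$, and each $(x_i,d_i)$ is interior to its segment.*

*Proof.* Let $E(\pi)$ be the set of pairs $(i,j)$ for which kink $j$ separates $\pi_i$ from $\bar\pi_i$. Then $|\mu_{E(\pi)}|_*$ and $D(\pi)$ agree up to constant factors.

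Let $(x,d)$ lie on the lines of $\pi$ at level $\lambda$. Put $z=x+d/a$, $\xi_{ij}=\sqrt{c_j}(z_i-\lambda t_j)$ and $E=E(\pi)$. Adjacent affine pieces of $S_a$ differ by $\pm c_j(z_i-\lambda t_j)$. Therefore
$$x-\bar x=\Lambda(z-\bar z)+U^t\Sigma_E\xi+(\lambda-\bar\lambda)b,$$
where $\Sigma_E$ is diagonal, with fixed signs on $E$ and zeros elsewhere, and $b$ is a vector with bounded entries that depends only on the anchor.

The equation $\Psi^t(y-\Psi x)=d+u$ says that $z-\bar z$ equals $B(x-\bar x)$ plus a fixed vector of size $O(\beta)$. Since $(I-B\Lambda)^{-1}=I+M\Lambda$, it is equivalent to
$$z-\bar z=MU^t\Sigma_E\xi+f,\qquad\text{and hence to}\qquad \xi=\mu+\phi+N\Sigma_E\xi. \tag{7}$$
Here $f$ and $\phi$ do not depend on $\pi$, and $|f|_*,|\phi|_*\le C\beta$.

Let $V(\xi)$ be the set of pairs for which $z_i$ is at kink $j$, or on the side of it opposite to $\bar\pi_i$. This is a condition on the sign of $\xi_{ij}$. On $V(\xi)$ we have $\xi_{ij}\mu_{ij}\le0$, so
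$$\max(|\mu_{ij}|,|\xi_{ij}|)\le|\xi_{ij}-\mu_{ij}|.\tag{8}$$

(a) The point lies on $\mathcal G_\lambda^p$ if (7) holds with $\Sigma_E\xi$ replaced by $P(\xi):=\Sigma_{V(\xi)}\xi$. The map $P$ is $1$-Lipschitz in each component. Iterate $w^{k+1}=P(\mu+\phi+Nw^k)$ from $w^0=0$, and let $V_{k+1}$ be the corresponding set $V$, with $V_0=\emptyset$.

We claim that $|w^k|_*$ and $|\mu_{V_k}|_*$ are at most $2|\phi|_*$. Assuming this for $k$, (8) gives $|\mu_{V_{k+1}}|_*\le C\beta$. Hence $\|N_{V_{k+1}V_k}\|\le1/10$, and a second use of (8) proves the claim for $k+1$. The bound $1/10$ also holds on $V_{k-1}\cup V_k\cup V_{k+1}$, so the iteration contracts. Its limit gives the required point.

(b) Let $E^k=E(\pi^k)$, and let $V^k$ be the set $V$ at step $k$. Put $V^l=E^0$ for $l<0$. Consider a step with $(i,j)\notin V^l$. If $\pi_i$ is on the same side of kink $j$ as $\bar\pi_i$, it stays on that side. Otherwise it moves one segment towards that side. Hence
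$$E^k\subset V^{k-1}\cup\dots\cup V^{k-L}.$$

Put $q_k=|\mu_{V^k}|_*$ and $Q_k=\max(q_{k-1},\dots,q_{k-L})$, so that $|\mu_{E^k}|_*\le\sqrt L\,Q_k$. While $Q_k$ is small, $\|N_{E^kE^k}\|\le1/10$. So (7) is uniquely solvable, and
$$|\xi_{E^k}|_*\le2(\sqrt L\,Q_k+|\phi|_*).$$
By (8), first $q_k\le C(Q_k+\beta)$, and then
$$q_k\le C\beta+5\,\omega\big(C(Q_k+\beta)\big)\,Q_k\le C\beta+Q_k/2.\tag{9}$$
Induction gives $Q_k\le2^{-\lfloor k/L\rfloor}Q_0+2C\beta$, which proves (b).

(c) Every nonempty set $V$ has $|\mu_V|_*\ge cp^{-11/2}\ge c\sqrt p\,\beta$. So (9) gives
$$q_k\le C(Q_k^{1/6}+p^{-1/8})\,Q_k,$$
including the case $Q_k=0$. By (b), the factor in front of $Q_k$ is at most $1/2$ after $O(1)$ steps. From then on, $Q_{k+L}\le C(Q_k^{1/6}+p^{-1/8})Q_k$. After $O(\log\log p)$ steps we have $Q_k<p^{-6}$, so all later sets $V^k$ and $E^k$ are empty. ∎

**Chaining.** We use part (b) as follows. Divide a range of levels into intervals whose endpoints have ratio between $1+\beta/3$ and $1+\beta$. Take $\gamma$ so close to $1$ that each interval contains at least $L\log_2(1/\beta)$ steps. Suppose that each endpoint carries a $C_0$-admissible anchor with residual at most $\beta$, and that consecutive anchors are within $|\cdot|_*$-distance $O(\beta)$.

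A pattern that enters an interval with $D\le c$ leaves it with $D\le2C\beta$. By the triangle inequality, it then has $D=O(\beta)$ for the next anchor. If $\beta$ is small, this is at most $c$. So the bound $D=O(\beta)$ propagates through any number of intervals, with the same constant.

### A.2 A random matrix lemma

Let $W$ be an $n'\times p$ matrix with i.i.d. $N(0,1/n)$ entries, where $n'\in\{n-1,n\}$. Fix a pattern and a number $a$, with $A,K,\Lambda$ as above. Fix vectors $\zeta,\theta\in\mathbb R^p$ with $\|\zeta\|\le1$. Put
$$T=(I-\zeta\zeta^t)^{1/2},\qquad G=TW^tWT+a\theta\theta^t .$$
Define $H,B,M$ with $G$ in place of $\Psi^t\Psi$, and write $H_0,B_0,M_0$ when $\zeta=\theta=0$. Let
$$\bar B=\zeta\zeta^t-\theta\theta^t,\qquad \bar H=a(I-\bar B)_{AA}-K,$$
$$\chi(b)=b-1+\frac1n\sum_{i\in A}\frac b{b-\kappa_i},\qquad \mathcal I(a)=a-1-\log a .$$

**Lemma A.2.** *For each $c_0>0$ there is $\varrho_0>0$ such that the following hold whenever $\kappa+c_0\le a\le2$, $\operatorname{tr}\Lambda^2\le(1-c_0)n$ and $|\chi(a)|\le\varrho_0$.*

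*(a) If $\bar H\succeq c_0I$, then $H\succeq cI$ with probability at least $1-Ce^{-cp}$.*

*(b) For large $p$, with $C$ depending also on a bound for $\|\theta\|$,*
$$(\mathbb E\det H^2)^{1/2}\le C\sqrt n\,e^{n\mathcal I(a)}\prod_{i\in A}(a-\kappa_i).$$

*(c) Suppose that $\bar H\succeq c_0I$, $|\chi(a)|\le C_1p^{-1/4}$ and $\sum_i(\zeta_i^4+\theta_i^4)\le C_1/p$. Then, with probability at least $1-Ce^{-\sqrt p}$,*
$$\|M_{\mathcal J\mathcal J}\|\le C(|\mathcal J|/p)^{1/4}\quad\text{for all }\mathcal J\subset\{1,\dots,p\}.\tag{10}$$

*Proof.* The function $\chi$ is convex on $(\kappa,\infty)$, and
$$a\chi'(a)=1-\operatorname{tr}\Lambda^2/n+\chi(a)\ge c_0-\varrho_0 .$$
Take $b=a-s$ with a small fixed $s\le c_0/2$, and then take $\varrho_0$ small. We obtain
$$\chi(b)\le-c,\qquad\chi'(b)\ge c,\qquad b\le1-c.\tag{11}$$

(a) We use Gordon's inequality [8, 15] in the following form. For a compact set $\mathcal S$, a continuous function $\psi$, and independent standard Gaussian vectors $g'\in\mathbb R^{n'}$ and $g\in\mathbb R^p$,
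$$\mathbb P\Big(\min_{x\in\mathcal S}\{\|WTx\|^2+\psi(x)\}<t\Big)\le2\,\mathbb P\Big(\min_{x\in\mathcal S}\big\{\tfrac1n(\|g'\|\|Tx\|-\langle g,Tx\rangle)_+^2+\psi(x)\big\}\le t\Big).$$
Take for $\mathcal S$ the unit vectors supported on $A$, and $\psi(x)=a\langle\theta,x\rangle^2-x_A^tKx_A$.

For $P\ge0$ we have $(P-Q)_+^2\ge bP^2-bQ^2/(1-b)$, and $\|g'\|^2/n$ concentrates at $1$. So it suffices to bound from below the matrix
$$\tilde H-\frac{b}{(1-b)n}(Tg)_A(Tg)_A^t,\qquad \tilde H=(bT^2+a\theta\theta^t)_{AA}-K\succeq\tfrac{c_0}2I .$$
The quadratic form $(Tg)_A^t\tilde H^{-1}(Tg)_A$ has mean at most $\operatorname{tr}\tilde H^{-1}=\sum_A(b-\kappa_i)^{-1}+O(1)$. After multiplication by $b/((1-b)n)$, this bound becomes $1+\chi(b)/(1-b)+O(1/n)\le1-c$. Concentration of Gaussian quadratic forms now proves (a).

(b) A principal minor of $W^tW$ of order $k\le n'$ has mean $n'!/((n'-k)!\,n^k)$, and larger minors vanish. Hence, with $[t^{n'}]$ denoting a Taylor coefficient,
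$$\mathbb E\det H_0=n'!\,n^{-n'}\,[t^{n'}]\ e^{nt}\prod_A(t-\kappa_i).$$
On the circle $t=ae^{\mathrm i\phi}$,
$$\log|t-\kappa_i|\le\log(a-\kappa_i)+\frac{a\kappa_i(1-\cos\phi)}{(a-\kappa_i)^2}.$$
Since $\chi'(a)\ge0$, the modulus of $e^{nt}\prod_A(t-\kappa_i)$ on this circle is largest at $t=a$. Cauchy's estimate and Stirling's formula therefore bound $\mathbb E\det H_0$ by the right side of (b).

Let $\ell(t)=\log\max(|t|,c)$, with $c$ from (a) applied to $H_0$, and put $Y=\operatorname{tr}\ell(H_0)$. As a function of $\sqrt n\,W$, its gradient has squared norm
$$\tfrac4n\operatorname{tr}\big(\ell'(H_0)(H_0+K)\ell'(H_0)\big)\le C .$$
Gaussian concentration gives $\mathbb Ee^{4Y}\le Ce^{4\mathbb EY}$. Always $|\det H_0|\le e^Y$, and by (a), $\det H_0=e^Y$ outside an exponentially unlikely event. So $\mathbb E\det H_0\ge\frac12e^{\mathbb EY}$.

Finally, $H-H_0$ has rank at most $3$. Interlacing gives $|\det H|\le C(1+\|W\|)^{12}e^Y$, and the Cauchy–Schwarz inequality proves (b).

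(c) Let $\Omega=\{H_0\succeq cI,\ \|W\|\le C\}$, an event of probability at least $1-Ce^{-cp}$. The rows of $I-\Lambda B$ outside $A$ are those of $I$, and its $AA$ block is $\Lambda_{AA}H/a$. So $M_0$ is bounded and Lipschitz in $W$ on $\Omega$. For the same reason $(I-\Lambda\bar B)^{-1}$ is bounded, and $M$ is bounded on $\Omega\cap\{H\succeq cI\}$.

*The diagonal of $M_0$.* For $t\in[0,1]$, let
$$H^{(t)}=W_A^tW_A-tK,\qquad R_t=I-W_A(H^{(t)})^{-1}W_A^t,\qquad b_t=\operatorname{tr}R_t/n .$$
Then
$$b_t=\frac{n'}n-\frac1n\sum_A\big(1+t\kappa_i(H^{(t)})^{-1}_{ii}\big),\qquad \frac1{(H^{(t)})^{-1}_{ii}}=w_i^tR_t^{(i)}w_i-t\kappa_i .$$
Here $w_i$ is column $i$ of $W$, and $R_t^{(i)}$ is formed without that column. On $\Omega$, the matrices $R_t$ and $R_t^{(i)}$ are bounded and differ by rank at most one.

Fix a fine finite grid of values of $t$. Outside an event of probability $Ce^{-c\sqrt p}$, we have $w_i^tR_t^{(i)}w_i=b_t+O(p^{-1/4})$ for all $i$ and all $t$ in the grid. This gives $\chi_t(b_t)=O(p^{-1/4})$, where $\chi_t$ is $\chi$ with $t\kappa_i$ in place of $\kappa_i$.

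Now $\chi_t(b)\le\chi(b)\le-c$, so on the grid $b_t$ stays a fixed distance away from $b$. Also $b_t$ is Lipschitz in $t$, and it exceeds $b$ at $t=0$. Hence $b_1>b$, and (11) yields $b_1=a+O(p^{-1/4})$. Block inversion gives
$$(M_0)_{ii}=1-w_i^tR_1w_i/a\quad(i\notin A),\qquad \Lambda_{ii}(M_0)_{ii}=(a-\kappa_i)(H_0^{-1})_{ii}-1\quad(i\in A).$$
So all diagonal entries of $M_0$ are $O(p^{-1/4})$.

*Bilinear forms of $M_0$.* Changing the signs of columns of $W$ shows that $\mathbb E(M_01_\Omega)$ is diagonal. Extend $w^tM_0w'$ from $\Omega$ to a bounded Lipschitz function of $W$. For fixed unit vectors $w,w'$, Gaussian concentration gives
$$\mathbb P\big(\Omega,\ |w^tM_0w'|>Cp^{-1/4}+s\big)\le2e^{-cps^2}.\tag{12}$$

*Passing to $M$.* We have $B=\bar B+TB_0T$, and $I-T$ is a bounded multiple of $\zeta\zeta^t$. For a fixed unit vector $w$, put
$$x'=(I-\Lambda\bar B)^{-1}w,\qquad q=M_0Tx',\qquad x=x'+\Lambda q .$$
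Then $B_0(Tx'+\Lambda q)=q$. Let $\iota$ be the largest absolute inner product of $q$ with $w$, $\zeta$, $\Lambda\zeta$ and $\Lambda\theta$. It obeys a bound of the form (12). With errors measured in norm,
$$Bx=\bar Bx'+q+O(\iota),\qquad (I-\Lambda B)x=w+O(\iota).$$
Therefore $w^tMw=w^t\bar Bx'+O(\iota)$.

Since $\bar Bx'=\bar Bw+\bar B(I-\Lambda\bar B)^{-1}\Lambda\bar Bw$, for $w$ supported on $\mathcal J$ we have
$$|w^t\bar Bx'|\le C(\|\zeta_{\mathcal J}\|^2+\|\theta_{\mathcal J}\|^2)\le C(|\mathcal J|/p)^{1/2}.$$
For $|\mathcal J|=k$, use (12) with $s=C(k/p)^{1/4}$. Take a union bound over $\frac14$-nets of all these spheres, which have at most $(9\mathrm ep/k)^k\le e^{C\sqrt{kp}}$ points in total. Summing over $k$ proves (10). ∎

### A.3 Regularity of stationary points

Let $u$ be uniform in the ball of radius $e^{-p}$ in $\mathbb R^p$, independent of the data. It is used only in the proof. A *near solution* at level $\bar\lambda$ is a point $(x,d)\in\mathcal G_{\bar\lambda}^p$ with $\Psi^t(y-\Psi x)=d+u$. Almost surely, no near solution has a coordinate at a corner.

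The *parameters* of a near solution are
$$\hat v=\sigma^2+\|x^\dagger-x\|^2/n,\qquad \hat a=\|y-\Psi x\|/\sqrt{n\hat v},$$
together with the proportions of coordinates on each segment. Their *branch values* are $v(\bar\lambda)$, $a(\bar\lambda)$, and the probabilities that $Z$ falls in each piece of $S_a$. We regard a near solution as an anchor with $a=\hat a$.

**Proposition A.3.** *Let $\lambda>\lambda_c$. There are $\varrho,C>0$ such that the following holds for each fixed $\bar\lambda\ge\lambda$ and each bounded Lipschitz $\varphi$. With probability $1-O(1/p)$, every near solution at level $\bar\lambda$ whose parameters are within $\varrho$ of their branch values is regular, in the following sense.*

1. *Its parameters are within $p^{-1/5}$ of their branch values, and $p^{-1}\sum_i\varphi(x_i,x^\dagger_i)$ is within $p^{-1/5}$ of $\mathbb E\varphi(S_a(Z),X)$ on the branch.*
2. *All margins are at least $p^{-5}$. For every $s>0$, at most $C(s+p^{-1/2})p$ margins are below $s$.*
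3. *$H\succ0$, and (10) holds.*

*Proof.* Call the $\varrho$-neighborhood of the branch values the *window*. Choose $\varrho$ so small that, on the window, $v$ is bounded below, $F$ is bi-Lipschitz, and the standing hypotheses of Lemma A.2 hold. This is possible by (4), (5) and Lemma 2.1. The branch and $F$ converge as $\bar\lambda\to\infty$, so one $\varrho$ serves for all $\bar\lambda\ge\lambda$. Let $\mathcal N$ be the number of near solutions in the window that are not regular.

*Step 1: the conditional law.* Fix $x^\dagger$ and $(x,d)$. Put
$$h=x^\dagger-x,\qquad v=\hat v,\qquad \zeta=h/\sqrt{nv},\qquad r=y-\Psi x,\qquad \tilde d=\Psi^tr .$$
Then $r\sim N(0,vI_n)$. Given $r$, the matrix $\Psi$ is distributed as $rh^t/(nv)+W'T$, where $W'$ is an independent copy of $\Psi$. Write $a=\hat a$, and split $W'$ along $r$ and $r^\perp$. This gives
$$\tilde d=a^2h+a\sqrt v\,Tg,\qquad \Psi^t\Psi=TW^tWT+a\theta\theta^t,\qquad \theta=\tilde d/\sqrt{a^3nv}.\tag{13}$$
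Here $na^2\sim\chi^2_n$, $g\sim N(0,I_p)$, $W$ has $n-1$ rows, and these three are independent.

*Step 2: the density.* On the window, $a$ has density at most $C\sqrt n\exp(-\frac n2(a^2-1-2\log a))$. Put
$$\tilde g=(\tilde d/a-h)/\sqrt v,\qquad f=-\langle\tilde g,h\rangle/(n\sqrt v).$$
Suppose first that $\sigma>0$. Using $\tilde d-a^2h=a\sqrt v\,\tilde g+a(1-a)h$ and $T^{-2}=I+\zeta\zeta^t/(1-\|\zeta\|^2)$, we find
$$\frac n2(a^2-1-2\log a)+\frac{\|T^{-1}(\tilde d-a^2h)\|^2}{2a^2v}=n\mathcal I(a)+\frac{\|\tilde g\|^2}2+\frac{n(1-a-f)^2}{2(1-\|\zeta\|^2)} .$$
Also $\det T=\sigma/\sqrt v$. So the joint density of $(a,\tilde d)$ is at most
$$C\sqrt n\,e^{-n\mathcal I(a)}(2\pi a^2v)^{-p/2}\exp\big(-\tfrac12\|\tilde g\|^2-\tfrac n2(1-a-f)^2\big).\tag{14}$$

If $\sigma=0$, then $T$ projects onto $h^\perp$, and $a^2=\langle\tilde d,h\rangle/\|h\|^2$ is determined by $\tilde d$. Equivalently, $f=1-a$. The identity above then holds with $T^{-1}$ and the last term omitted. The component of $\tilde d$ along $h$ is $a^2\|h\|$. It follows that (14) bounds the density of $\tilde d$ itself.

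*Step 3: counting.* On each product of segments, use the coordinates $(x_A,d_{A^c})$ and their Lebesgue measure $dm$. The map $(x,d)\mapsto\tilde d-d$ has Jacobian $|\det H|$. By the area formula,
$$\mathbb E\mathcal N=\mathbb E_{u,x^\dagger}\int p_{\tilde d}(d+u)\ \mathbb E\big(|\det H|\,1_{\text{in window, not regular}}\ \big|\ \tilde d=d+u\big)\,dm ,$$
where $p_{\tilde d}$ is the density of $\tilde d$.

Condition also on $a$, and apply the Cauchy–Schwarz inequality and Lemma A.2(b). The factors $e^{\pm n\mathcal I(a)}$ cancel. Moreover, for $z=x+d/a$,
$$a^{-p}\prod_A(a-\kappa_i)\,dm=dz,\qquad \tilde g=(z-x^\dagger+u/a)/\sqrt v .$$
Before changing variables, round $a$ and $v$ to a grid of mesh $1/p$, and drop $u$ from $\tilde g$. Since $\|h\|,\|d\|=O(\sqrt p)$, this changes the bound by a constant factor. There are $O(p^2)$ grid points, so
$$\mathbb E\mathcal N\le O(p^3)\max_{a,v}\ \mathbb E^{a,v}\Big(1_{\{|\hat v-v|\le1/p\}}\ e^{-n(1-a-f)^2/2}\ P_{\rm bad}^{1/2}\Big).\tag{15}$$
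Under $\mathbb E^{a,v}$, the pairs $(x_i^\dagger,z_i)$ are i.i.d. copies of $(X,Z)$, and $x=S_a(z)$, $d=a(z-x)$. The quantity $P_{\rm bad}$ is the supremum, over $u$ and $|\hat a-a|\le1/p$, of the probability under (13) that the point is not regular.

*Step 4: the independent model.* Under $\mathbb E^{a,v}$, two statements hold with probability $1-O(p^{-4})$.

First, the empirical averages of
$$h^2,\quad gh,\quad h^4,\quad e^4,\quad S'h^2,\quad S'he,\quad S'e^2,\quad \varphi,$$
and of the segment indicators, are within $p^{-1/4}$ of their means. This follows from moment inequalities, since these variables have moments of all orders, bounded uniformly in $\bar\lambda$.

Second, property 2 holds. Indeed, $|t|$ times the density of $Z$ at $t$ is bounded. So a margin is below $s$ with probability at most $Cs$, uniformly in $\bar\lambda$. Use a union bound for $s=p^{-5}$, and Chernoff's bound for dyadic $s\ge p^{-1/2}$.

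When both statements hold, the integrand in (15) is at most $e^{-c\sqrt p}$ unless $\|F(v,a)\|\le Cp^{-1/4}$. In that case $(a,v)$ is within $Cp^{-1/4}$ of the branch. This gives property 1, and also $|\chi(\hat a)|\le Cp^{-1/4}$.

The matrix $\Lambda_{AA}^{1/2}\bar H\Lambda_{AA}^{1/2}/\hat a$ is the identity plus one positive and one negative bounded rank one term. Its determinant is $\Delta/a+o(1)$, with $\Delta$ evaluated on the branch. Hence $\bar H\succeq cI$. Lemma A.2(a) and (c) now give $P_{\rm bad}\le Ce^{-\sqrt p}$, with constants independent of $\bar\lambda$. Thus $\mathbb E\mathcal N=O(p^3\cdot p^{-4})$. ∎

Consider a regular near solution and a set $E$ with $|\mu_E|_*\le r\le1$. Split the indices occurring in $E$ according to whether their margin is below $r^{2/3}$. This shows that there are at most $C(r^{2/3}+p^{-1/2})p$ of them. By (10),
$$\omega(r)\le C(r^{1/6}+p^{-1/8}).\tag{16}$$
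With high probability $\|\Psi\|\le2+\delta^{-1/2}$. So regular near solutions are $C_0$-admissible, with one $C_0$ for all $\bar\lambda\ge\lambda$.

### A.4 Proof of Theorem 3.1

*Large levels.* Apply (13) with $x=0$. Up to a vector whose norm is bounded in probability, $\Psi^ty$ equals $a^2x^\dagger+a\sqrt v\,g$. So, with high probability, $\sum_i(\Psi^ty)_i^4\le Cp$ and $\lambda_0\le C\sqrt{\log p}$. Also $\lambda_0\to\infty$ in probability.

Consider the anchor $\bar x=\bar d=0$, $a=1$. Its margins equal $1$, and $M=B$ satisfies (10) by Lemma A.2(c) with $A=\emptyset$. After enlarging $C_0$, it is admissible at every level $\bar\lambda$. Its residual is at most $C/\bar\lambda$.

Fix a large constant $\lambda^*>\lambda$. Chaining with $\beta=C/\lambda^*$ shows that the algorithm reaches level $\lambda^*$ with $D=O(1/\lambda^*)$.

Lemma A.1(a) gives a near solution at level $\lambda^*$ with $\|(x,d)\|\le C\sqrt p$. Its active set has $|A|\le Cp/(\lambda^*)^2$, so $\|B_{AA}\|\le\frac12$. From $z=Bx+\Psi^ty-u$ and $\|x\|\le\|z_A\|$, we get
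$$\|x\|\le2\|(\Psi^ty)_A\|+1\le C(p/\lambda^*)^{1/2}.$$
If $\lambda^*$ is large, this near solution is in the window, and hence is regular. Relative to it, the current pattern has $D=O(1/\lambda^*)\le c$.

*From $\lambda^*$ to $\lambda$.* Divide $[\lambda,\lambda^*]$ as in the chaining argument, with a new small $\beta$. Apply Proposition A.3 at the finitely many endpoints.

Given a regular near solution at one endpoint, Lemma A.1(a) gives a near solution at the next, within $|\cdot|_*$-distance $C\beta$. The parameters $\hat a$ and $\hat v$ change by $O(\beta\lambda^*)$. By property 2, the segment proportions change by $O(\beta^{2/3}+p^{-1/2})$. The branch values are continuous in the level. So for small $\beta$ the new near solution is in the window, and is again regular.

Chaining along these anchors brings the algorithm to level $\lambda$ with $D=O(\beta)$.

*Termination.* The anchor at level $\lambda$ has residual $O(e^{-p})$. By (16) and Lemma A.1(c), the algorithm stops after $O(\log\log p)$ further steps, with the pattern of that anchor. By (7), $\|\hat x-\bar x\|=O(e^{-p})$. The three limits follow from property 1.

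For small $w$,
$$J(\hat x+w)-J(\hat x)=\tfrac12\|\Psi w\|^2-\tfrac12w_A^tKw_A+\sum_{i\notin A}(\lambda|w_i|-d_iw_i).$$
Since $H\succ0$ and $|d_i|<\lambda$ off $A$, this is positive for small $w\neq0$. Finally, with high probability every column of $\Psi$ has squared norm greater than $\kappa$. Then $J$ is convex in each coordinate, so $\hat x$ is a coordinate-wise minimizer. ∎

### A.5 The noise free branch

**Lemma A.4.** *In each case of Theorem 3.2, $\varepsilon<(1-\kappa)\delta$, and $v(\lambda)/\lambda^2\to0$ as $\lambda\downarrow\lambda_c$. Moreover, $\tau\lambda_c=\operatorname{ess\,inf}|X_*|$.*

*Proof.* Put $\alpha=\lambda/(a\sqrt v)$ and $k=\kappa/a$. Every solution of (4) has $a\le1$, $S'\le1/(1-k)$ and $|e|\le\alpha\sqrt v$. In each case we shall find $a_0\in(\kappa,1)$ and $\alpha_0>0$ with two properties.

* **(P1)** Every solution of (4) with $a\ge a_0$ and $\alpha\ge\alpha_0$ is stable, and satisfies both inequalities strictly.
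* **(P2)** $\ \varepsilon+(1-\varepsilon)(1-\kappa/a_0)^{-2}\,\mathbb E(|g|-\alpha_0)_+^2<\delta$.

We first show that these suffice. By (P1) and continuity, the whole branch has $a>a_0$ and $\alpha>\alpha_0$. Suppose that $\alpha$ stays bounded along a sequence $\lambda\downarrow\lambda_c$.

If $\lambda_c>0$, a subsequence converges to a solution at $\lambda_c$, which is stable by (P1). The implicit function theorem then extends the branch, a contradiction. If $\lambda_c=0$, then $v\to0$, and $e/\sqrt v\to0$ boundedly on $\{X\ne0\}$. So the upper limit of $\mathbb Eh^2/v$ is at most the left side of (P2), which contradicts $\mathbb Eh^2=\delta v$. Hence $\alpha\to\infty$, that is, $v/\lambda^2\to0$.

Now $h,e\to0$ in $L^2$, and $(X-h,ae)\in\mathcal G_\lambda$. Passing to the limit gives $|X_*|\ge\tau\lambda_c$. If $\operatorname{ess\,inf}|X_*|>\tau\lambda_c$, Gaussian tail bounds give $\mathbb Eh^2=(\varepsilon+o(1))v$, which contradicts $\delta>\varepsilon$.

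It remains to verify (P1) and (P2). The inequality $\varepsilon<(1-\kappa)\delta$ is assumed in case (iii), and in the other two cases it holds once $\kappa$ or $\varepsilon$ is small.

*Case (i).* The argument quantifies the observation of [4] that firm thresholding has a smaller worst-case risk than soft thresholding. All constants in this case depend only on $\varepsilon$.

Let $m(\alpha)$ be the function minimized in (1), with minimizer $\alpha_0>0$. Put $q(\alpha)=\varepsilon+(1-\varepsilon)\mathbb P(|g|>\alpha)$. The equation $m'(\alpha_0)=0$ and Gaussian integration by parts give $m(\alpha_0)=q(\alpha_0)=\delta_1>\varepsilon$.

Take $a_0=(C_1\kappa)^{1/3}$, with $C_1$ large and then $\kappa$ small. For $a\ge a_0$ we have $\kappa\le k\le\min(a^2/C_1,\kappa^{2/3})$. Also $\delta\ge\delta_1-\kappa$. The left side of (P2) is at most $\delta_1-\varepsilon\alpha_0^2+C\kappa^{2/3}$, so (P2) holds.

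For stability, note first that $R\le(1-a)/(1-k)<1$. Next, (4) gives $\mathbb E(he)=\mathbb Eh^2-v\,\mathbb ES'=\delta av$, and $\mathbb Ee^2\le C\delta v$. Put $b=\mathbb E(h^2;S'=0)/(\delta v)$. Then
$$[h,h]=1-b+O(k),\qquad [h,e]=a+O(k+\sqrt b),\qquad [e,e]=O(1).$$
If $[h,h]<1$, then $\Delta>0$. Otherwise $b=O(k)$, and $\Delta\ge(a-C\sqrt k)_+^2-Ck>0$ once $C_1$ is large.

Suppose now that $a=a_0$ or $\alpha=\alpha_0$. We claim that
$$\alpha\le\alpha_0+1,\qquad m(\alpha)\le\delta_1+CC_1k.\tag{17}$$
This is clear if $\alpha=\alpha_0$. If $a=a_0$, the inequality $\delta(1-a)\le q(\alpha)/(1-k)$ gives $q(\alpha_0)-q(\alpha)\le3a$. So $\alpha-\alpha_0\le Ca$, and (17) follows from $a^2=C_1k$.

On $\{X=0\}$ we have $|h|\le\sqrt v\,(|g|-\alpha)_+/(1-k)$. For a fixed $X\ne0$, integration by parts in $g$ gives
$$\mathbb E_gh^2/v=1+\mathbb E_ge^2/v-2\,\mathbb E_g(1-S')\le1+\alpha^2+Ck-\Theta(X),$$
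where
$$\Theta(X)=\mathbb E_g(\alpha^2-e^2/v)+2\,\mathbb P_g(S'=0).$$
Both terms of $\Theta$ are nonnegative. We obtain $\delta\le m(\alpha)+Ck-\varepsilon\inf\Theta$. Together with (17), this gives $\inf\Theta\le CC_1k$.

On the other hand, fix a large number $s$. If $|X|\le s\sqrt v$, then $\Theta(X)\ge\mathbb P_g(S'=0)\ge c(s)>0$. If $|X|>s\sqrt v$, then $|Z|\ge s\sqrt v$ with probability at least $\frac12$. On that event $|S_a(Z)|\ge(s-\alpha)\sqrt v$, and since $\nu\lambda\le\alpha\sqrt v$,
$$|e|=\rho'(|S_a(Z)|)/a\le\sqrt v\,\big(\alpha-k(s-2\alpha)\big)_+ .$$
Thus $\Theta(X)\ge\frac\alpha2\min\big(\alpha,k(s-2\alpha)\big)$. Taking $s$ large and then $\kappa$ small contradicts $\inf\Theta\le CC_1k$. This proves (P1), and no constant has depended on the law of $X_*$.

*Case (ii).* Take $a_0=(1+\kappa)/2$ and $\alpha_0^2=(2+\vartheta)\log(1/\varepsilon)$. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly over the solutions in (P1).

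We have $\mathbb E(1+g^2;|g|>\alpha_0)=o(\varepsilon)$ and $\varepsilon=o(\delta)$. This proves (P2), and shows that $1-a$, $R$ and $[e-h,e-h]$ are $o(1)$. Since $[h,h]=O(1)$, both $[e,e]$ and $[h,e]$ equal $[h,h]+o(1)$. So $\Delta=1+o(1)$.

Further, $|S_a(Z)-S_1(X)|\le C(\sqrt v\,|g|+(1-a)\lambda)$, and $\sqrt v=o(\lambda)$. Hence
$$\delta v=\mathbb Eh^2\le o(\varepsilon)\,v+\varepsilon(\Gamma+o(1))\lambda^2 .$$
It follows that $\alpha^2\ge(2+2\vartheta-o(1))\log(1/\varepsilon)>\alpha_0^2$, which proves (P1).

*Case (iii).* Take $a_0\in(\kappa,1-\varepsilon/\delta)$. Choose $\alpha_0$ large, so that (P2) holds, and then $b_0$ small. Now $o(1)$ denotes quantities that these choices make arbitrarily small.

The event
$$\mathcal B=\{|g|>a_0\alpha/2\}\cup\{\lambda/2\le|X|\le2\tau\lambda\}$$
has probability $o(1)$. Outside $\mathcal B$ we have $\sqrt v\,|g|\le\lambda/2$, and there are two possibilities. If $|X|<\lambda/2$, then $S'=0$ and $h=X$. If $|X|>2\tau\lambda$, then $S'=1$, $e=0$ and $h=-\sqrt v\,g$.

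So $\mathbb ES'$, $\mathbb E(S')^2$ and $\mathbb E(S'g^2)$ all equal $\mathbb P(|X|>2\tau\lambda)+o(1)\le\varepsilon+o(1)$. This gives $a>a_0$, $R<1$ and $[e-h,e-h]=1-a+o(1)$. We also have $[e,e]=O(1)$. Since $S'e=0$ outside $\mathcal B$, the Cauchy–Schwarz inequality gives $[e,e-h]=o(1)$. Expanding (5),
$$\Delta=(a+[e,e-h])^2+(1-a-[e-h,e-h])(a+[e,e])=a^2+o(1)>0 .$$

Finally, $|h|\le C\sqrt v\,|g|$ when $|g|>a_0\alpha/2$, and $|h|\le C\lambda$ otherwise. Both $\mathbb P(\lambda/2\le|X|\le2\tau\lambda)$ and $\lambda^{-2}\,\mathbb E(X^2;|X|<\lambda/2)$ are $O(b_0)$. Hence
$$\delta v\le(\varepsilon+o(1))\,v+Cb_0\lambda^2 .$$
So $\alpha^2\ge c/b_0>\alpha_0^2$, which proves (P1). ∎

### A.6 Proof of Theorem 3.2

Let $\lambda'>\lambda_c$ be close to $\lambda_c$. Put $\lambda''=\lambda_c$ if $\lambda_c>0$, and $\lambda''=\lambda'$ if $\lambda_c=0$. By Lemma A.4, $|x^\dagger|_{\min}\to\tau\lambda_c$ in probability. So with high probability the target satisfies $\lambda\le\frac23\lambda''$.

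*Oracle anchors.* At each level $\bar\lambda\le\lambda''$, let $A=\{i:|x_i^\dagger|\ge\tau\bar\lambda\}$, and define an anchor by
$$\bar x=x^\dagger1_A,\qquad \bar d=0,\qquad a=1-|A|/n .$$
Its pattern uses the outermost segments on $A$ and the vertical segment elsewhere. Then $K=0$ and $\chi(a)=0$. Since $\varepsilon<(1-\kappa)\delta$, also $a\ge\kappa+c$ with high probability.

There are at most $p+1$ such sets $A$, and they are independent of $\Psi$. So Lemma A.2(c), with $\zeta=\theta=0$, gives (10) for all these anchors at once.

*Admissibility.* For small $s$, a pair $(i,j)$ can have $|\bar z_i-\bar\lambda t_j|<s\bar\lambda$ only if kink $j$ is outermost and $0<|x_i^\dagger|<(\tau+s)\lambda''$. Hence, by (10),
$$\omega(r)\le C\Big(r^2/s^2+\mathbb P\big(0<|X|<(\tau+s)\lambda''\big)+o(1)\Big)^{1/4}.$$
If $\lambda_c=0$, the probability is small for all small $\lambda'$. If $\lambda_c>0$ and $X_*$ has no atoms, it is small for small $s$, by Lemma A.4.

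In case (i) there may be atoms. But the outermost kinks have $c_j=\kappa/(a-\kappa)$. Also $\|M\|$ is bounded in terms of the extreme singular values of $\Psi$ and $\Psi_A$, and hence in terms of $\varepsilon$ alone, because $(\varepsilon+\delta_1)/2\le\delta\le1$. So the outermost rows and columns of $N$ contribute at most $C(\varepsilon)\sqrt\kappa$ to $\omega$. This is at most $1/20$ if $\tau_0(\varepsilon)$ is large. The other kinks contribute $O(r^{1/2})$.

In all cases, therefore, the oracle anchors are $C_0$-admissible, with $C_0$ independent of $\bar\lambda$ and of $\lambda'$ near $\lambda_c$.

*Reaching the oracle anchors.* Choose $\beta$ small in terms of $C_0$. Then choose $\lambda'$ so close to $\lambda_c$ that each of
$$\lambda'/\lambda''-1,\qquad \sqrt{v(\lambda')}/\lambda',\qquad \mathbb P(0<|X|<\tau\lambda'')^{1/2}$$
is at most a small multiple of $\beta$. This is possible by Lemma A.4. With high probability, every oracle anchor then has $|\bar x-x^\dagger|_*\le\beta$ and residual at most $\beta$. In particular, consecutive anchors are within $O(\beta)$.

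By Appendix A.4, for $\gamma$ close enough to $1$, the algorithm reaches level $\lambda'$ with $D$ as small as we wish, relative to a regular near solution $(x,d)$. By property 1 of Proposition A.3, and since $\sigma=0$,
$$\|x-x^\dagger\|+\|d\|\le C\sqrt{p\,v(\lambda')}\le\beta\lambda'\sqrt p .$$
So the pattern has $D=O(\beta)$ for the oracle anchor at $\lambda''$. Lemma A.1(b) preserves this bound on $[\lambda'',\lambda']$, and chaining carries it down to the target $\lambda$.

*Termination.* At the target level, the oracle anchor is $(x^\dagger,0)$. Its residual is zero, and its margins are bounded below by a constant, so $\omega(r)\le Cr^{1/2}$. By Lemma A.1(c), the algorithm stops after $O(\log\log p)$ further steps, with the pattern of this anchor. The unique solution of that linear system is $x^\dagger$. ∎
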